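# The Exact Minimax Dynamic Regret of Decentralized Online Learning via Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a network of nodes that tracks the minimizer of a smooth, strongly convex, time-varying sum of local losses, using one gradient per node and round. Sharma and Rajawat bound the dynamic regret of generalized gradient tracking by the squared variations of the minimizer and of the local gradients at the minimizer, provided that a matrix inequality is feasible. We determine the best possible dimension-free bound of this kind. For every network, horizon and choice of local curvature parameters, the minimax regret over all randomized algorithms equals the value of an explicit semidefinite program. Its solution yields a linear algorithm, and a time-invariant version approaches the optimal coefficients for all horizons at once. If gradients must be evaluated at the played points, the method remains exactly optimal for the tracking error. For the regret it then loses only a factor depending on the ratio of the local smoothness constants. On every fixed graph, the gain over the earlier bound is unbounded as the condition number grows.

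## I. Introduction

Sensor fields, robot teams and groups of data centers often fit a common model to data that cannot be pooled. When the data drift, so does the best model. Each node must then follow a moving target using its own gradients and the delayed reports of others. Dynamic regret measures the loss it accumulates relative to the best model of each round.

For smooth and strongly convex losses, Sharma and Rajawat [1] analyze a family of linear methods called Generalized Gradient Tracking (GGT). If a certain linear matrix inequality (LMI) is feasible, their main theorem gives regret $O(1+C_{K,2}+D_{K,2})$ after $K$ rounds. Here $C_{K,2}$ is the squared path length of the minimizer and $D_{K,2}$ is that of the local gradients at the minimizer. They reduce the hidden constant by a nonconvex search over four parameters. This leaves open how much is lost by the analysis, by the four-parameter template, and by the restriction to linear methods.

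We answer these questions by optimizing over all algorithms.

1. The minimax regret equals the value of a semidefinite program (SDP), with no constant-factor gap (Theorem 1). The lower bound covers nonlinear and randomized algorithms with unlimited messages, and its adversary is oblivious.
2. Theorem 1 lets a node choose where to evaluate its one gradient. If it must use its action, as in [1], the SDP is still exact for the tracking error, which is the quantity that the proof in [1] bounds. The regret is then optimal within a factor $171\chi^2$, where $\chi$ is the ratio of the largest to the smallest local smoothness constant (Theorem 2).
3. We characterize, up to its boundary, the set of all $(a,b)$ for which regret $O(1)+aC_{K,2}+bD_{K,2}$ is achievable. Time-invariant algorithms with finite memory suffice (Theorem 3 and Corollary 1).
4. For identical nodes with smoothness $L$ and condition number $\kappa$, the argument of [1] forces $a=\Omega(L\kappa^2)$. On cycles, tori and hypercubes with maximal delay $\Delta$, the best coefficient with $b=0$ is $(\frac{8}{27}\kappa+O(1))L\Delta^2$ (Proposition 1).

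Exactness refers to guarantees that hold in every dimension. The optimal algorithms may send up to $n$ vectors per link and round on $n$ nodes, whereas GGT sends a constant number.

Section II states the problem and reviews earlier work. Section III introduces the algorithms and Section IV analyzes them. Section V treats identical nodes in closed form, and Section VI concludes.

*Notations:* We write $\|u\|_A^2=u^{\mathsf T}Au$ and $[r]_+=\max\{r,0\}$. Subscripts index nodes and superscripts index rounds. A $d_0\times d_0$ matrix $A$ acts on $\mathbb R^{Nd_0}$ block by block, that is, as $I_N\otimes A$.

## II. Problem Formulation

The $n$ nodes form a fixed connected undirected graph. In round $k$, node $i$ has an unknown $L_i$-smooth convex loss $f_i^k$ on $\mathbb R^d$. It chooses an action $x_i^k$ and a query point $y_i^k$, and observes $\nabla f_i^k(y_i^k)$. Neighbors then exchange messages $H\ge1$ times. An algorithm is *single-point* if $y_i^k=x_i^k$ always. GGT is single-point with $H=2$.

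Define
$$\tau_{ij}=\max\{1,\lceil \operatorname{dist}(i,j)/H\rceil\},\qquad \Delta=\max_{i,j}\tau_{ij},\qquad \mathcal I_j^k=\{(i,m):1\le m\le k-\tau_{ij}\}.$$
An *algorithm* is any rule that makes $(x_j^k,y_j^k)$ a measurable function of a shared random seed and of the gradients indexed by $\mathcal I_j^k$. The delays obey the triangle inequality, so
$$(i,m)\in\mathcal I_j^k\ \Longrightarrow\ \mathcal I_i^m\subseteq\mathcal I_j^k.\tag{1}$$

Let $\theta^k$ minimize $f^k=\frac1n\sum_if_i^k$, and let $\zeta_i^k=\nabla f_i^k(\theta^k)$, so that $\sum_i\zeta_i^k=0$. With $L=\frac1n\sum_iL_i$, the dynamic regret and the tracking error are
$$\mathrm{Reg}^K=\frac1n\sum_{k=1}^K\sum_j\big(f^k(x_j^k)-f^k(\theta^k)\big),\qquad \mathrm{Trk}^K=\frac L{2n}\sum_{k=1}^K\sum_j\|x_j^k-\theta^k\|^2 .$$
Smoothness gives $\mathrm{Reg}^K\le\mathrm{Trk}^K$. Put $\theta^0=\zeta_i^0=0$ and
$$\bar C_K=\sum_{k=1}^K\|\theta^k-\theta^{k-1}\|^2,\qquad \bar D_K=\sum_{k=1}^K\sum_i\|\zeta_i^k-\zeta_i^{k-1}\|^2 .$$
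Removing the terms with $k=1$ gives $C_{K,2}$ and $D_{K,2}$. With bounded increments, these are at most constant multiples of their unsquared versions $C_K$ and $D_K$. Our bounds therefore also imply the $O(1+C_K+D_K)$ bound that [1] proves under that assumption.

### A. Review of SDP-based analysis and design

LMI certificates for first-order methods were developed in [2], extended to networks in [3], and applied to inexact online methods in [4]. These are sufficient conditions for a given algorithm. Van Scoy and Bianchin [5] synthesize centralized linear methods when the drift follows a known model.

Performance estimation [6], [7] computes worst cases by semidefinite programming. It has been applied to static decentralized methods [8] and to the design of projection-free online methods [9]. Closest in spirit is the work of Drori and Taylor on static centralized problems. They recover methods from multipliers of orthogonality constraints [10] and prove exact lower bounds with extremal interpolating functions [11]. We use both ideas. Absorbing multipliers into step sizes goes back to [6], and convex parametrization under delay constraints is familiar from decentralized control [12].

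### B. Review of decentralized online learning algorithms

Table I lists dynamic regret bounds for our loss class. The symbol $V_K$ stands for a gradient variation whose definition differs between papers. Nearly matching bounds are known for static regret with bounded gradients; see [17] and its references. Centralized lower bounds on the tracking error appear in [18]. We know of no earlier exact minimax result for the present problem.

**Table I. Dynamic regret for smooth, strongly convex losses**

| Method | Bound | Remarks |
|---|---|---|
| Gradient tracking [13]–[15] | $O(1+C_K+V_K)$ | [13] assumes bounded gradients |
| Mirror descent [16] | $O(1+C_K)$ | compact domain, repeated averaging in each round |
| GGT [1] | $O(1+C_{K,2}+D_{K,2})$ | requires a feasible LMI |
| This work | $a\bar C_K+b\bar D_K$ | always feasible, optimal pairs $(a,b)$ |

## III. Unified Algorithm

Each node summarizes its observation by a local gradient step,
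$$o_i^k=y_i^k-\nabla f_i^k(y_i^k)/L_i ,\tag{2}$$
which is forwarded along a shortest-path tree rooted at $i$. Node $j$ forms
$$x_j^k=\sum_{(i,m)\in\mathcal I_j^k}X_{ji}^{km}o_i^m,\qquad p_j^k=\sum_{(i,m)\in\mathcal I_j^k}Y_{ji}^{km}o_i^m .\tag{3}$$

Let $\mathcal T$ be one of $[0,1]$, $\{0\}$ and $\{1\}$. A *$\mathcal T$-design* $\Pi=(X,Y,t,\lambda)$ consists of the matrices in (3) and of scalars
$$t_{ij}^k\in\mathcal T,\qquad \lambda_i^k\ge\frac1n\sum_jt_{ij}^k .\tag{4}$$
It is *positive* if every $\lambda_i^k>0$. Positive designs define algorithms.

**Algorithm 1 (Filtered Gradient Tracking, FGT).** In round $k$, node $j$ computes (3), plays $x_j^k$, queries $y_j^k=p_j^k/\lambda_j^k$, and sends (2).

Every linear method started at zero, including GGT, has this form. To see this, substitute $\nabla f_i^m(y_i^m)=L_i(y_i^m-o_i^m)$ recursively and use (1).

For $\mathcal T=\{t\}$ with $t\in\{0,1\}$ there is a single-point version. Set $\beta_j^k=L/(L_j\lambda_j^k)$ if $t=0$, and $\beta_j^k=L_{\min}/(4L_j\lambda_j^k)$ if $t=1$. The matrices $\Gamma_j\succeq I$ below are defined in Section IV-A.

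**Algorithm 2 (single-point FGT).** Node $j$ computes $x_j^k,y_j^k$ as above, and then
$$\delta_j^k=\big(I+\beta_j^k(2\Gamma_j-tI)\big)^{-1}(y_j^k-x_j^k),\qquad z_j^k=x_j^k+\delta_j^k .$$
It plays and queries $z_j^k$. In place of (2), it sends $o_j^k=z_j^k-\nabla f_j^k(z_j^k)/L_j+\beta_j^k\delta_j^k$.

## IV. Regret Rate Analysis

### A. Assumptions

The following is assumed throughout.

**Assumption 1.** The dimension is $d=Nd_0$. There are symmetric $d_0\times d_0$ matrices $0\preceq M_i\prec L_iI$ with $\frac1n\sum_iM_i\succeq\mu I$, $\mu>0$, such that $f_i^k$ is $L_i$-smooth and $f_i^k-\frac12\|\cdot\|_{M_i}^2$ is convex.

The case $N=1$ is the loss class of [1]. The case $d_0=1$ gives the usual scalar curvature bounds in any dimension. The matrices in (3) are $d_0\times d_0$ and do not depend on $N$.

Put $\kappa=L/\mu$, $\chi=L_{\max}/L_{\min}$ and $\Gamma_i=(I-M_i/L_i)^{-1}$. Define
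$$q_i(e,v)=\tfrac12\|e-v\|^2+\tfrac12\|v\|^2_{\Gamma_i-I},\qquad s_i(e,v)=\langle v,e\rangle-\|v\|_{\Gamma_i}^2 .$$
The next lemma is a two-point form of the interpolation inequalities in [7], [11]. Appendix A gives a proof.

**Lemma 1.** Let $f=f_i^k$, let $\theta,x,y\in\mathbb R^d$, and let $v=y-\theta-(\nabla f(y)-\nabla f(\theta))/L_i$. Then $s_i(y-\theta,v)\ge0$, and for all $t\in[0,1]$,
$$f(x)-f(\theta)-\langle\nabla f(\theta),x-\theta\rangle\le L_i\big[q_i(x-\theta,tv)+t\,s_i(y-\theta,v)\big].$$

Write $B_i^k(x)$ for the left side at $\theta=\theta^k$. Since $\sum_i\zeta_i^k=0$,
$$\mathrm{Reg}^K=\frac1{n^2}\sum_{k,i,j}B_i^k(x_j^k).\tag{5}$$

### B. Compact Form

A *signal* is any array $\omega=(\theta^k,\zeta_i^k,v_i^k)_{i\le n,\,k\le K}$ with $\sum_i\zeta_i^k=0$. Its observations are
$$o_i^k=\theta^k-\zeta_i^k/L_i+v_i^k .\tag{6}$$
This agrees with (2) when $v_i^k$ is the vector of Lemma 1. The map $\omega\mapsto(o,v)$ is a linear bijection. With $x,p$ given by (3), let
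$$J^k(\Pi;\omega)=\frac1{n^2}\sum_{i,j}L_i\,q_i(x_j^k-\theta^k,t_{ij}^kv_i^k)+\frac1n\sum_iL_i\Big[\langle v_i^k,p_i^k\rangle+\lambda_i^ks_i(-\theta^k,v_i^k)\Big].\tag{7}$$
For a positive design, the last bracket equals $\lambda_i^ks_i(y_i^k-\theta^k,v_i^k)$.

We say that $\Pi$ *certifies* $(a,b)\in\mathbb R_+^2$ if
$$\sum_{k=1}^KJ^k(\Pi;\omega)\le a\bar C_K+b\bar D_K\quad\text{for every signal }\omega.\tag{8}$$
Both sides are sums over the $N$ blocks, so it suffices to impose (8) for $N=1$.

The first sum in (7) is a sum of squares of expressions that are linear in $\omega$ and affine in $\Pi$. The second is linear in $\Pi$. Thus $J^k$ is convex in $\Pi$, and a Schur complement turns (8) into an LMI in $(\Pi,a,b)$ of order $O(n^2Kd_0)$.

Let $\mathcal S_K^{\mathcal T}$ be the set of pairs certified by $\mathcal T$-designs. For $C,D>0$, our SDP is
$$\mathcal V_K^{\mathcal T}(C,D)=\min\{aC+bD:(a,b)\in\mathcal S_K^{\mathcal T}\}.\tag{9}$$

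### C. Preliminary Results

Extend signals by zero to $k\le0$. Let $\bar o^k=\frac1{nL}\sum_iL_io_i^k$ and define $\bar v^k$ likewise, so that $\bar o^k=\theta^k+\bar v^k$. Every node knows $\bar o^{k-\Delta}$ in round $k$. Playing and querying it runs $\Delta$ interleaved copies of gradient descent, the standard device for delayed feedback [19]. This supplies a feasible point.

**Lemma 2.** For any signal, put $e^k=\bar o^{k-\Delta}-\theta^k$, $U=\frac1n\sum_{k,i}L_i\|v_i^k\|_{\Gamma_i}^2$ and $S=\frac1n\sum_{k,i}L_is_i(e^k,v_i^k)$, with sums over $1\le k\le K$. Then
$$L\sum_k\|\bar v^k\|^2\le\Big(1-\frac1\kappa\Big)U,\qquad L\sum_k\|e^k\|^2\le U+L\kappa\Delta^2\bar C_K,\qquad S\le-\frac U{2\kappa}+\frac{L\kappa\Delta^2}2\bar C_K .$$

**Lemma 3.** Each $\mathcal S_K^{\mathcal T}$ is nonempty, closed and convex, and the pairs certified by positive designs are dense in it. If $1\in\mathcal T$, it contains $(L\kappa\Delta^2/2,0)$.

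Both lemmas are proved in Appendix B. Since $\mathcal S_K^{\mathcal T}$ is also upward closed, strict separation shows that for $a,b\ge0$,
$$(a,b)\in\mathcal S_K^{\mathcal T}\iff aC+bD\ge\mathcal V_K^{\mathcal T}(C,D)\ \text{ for all }C,D>0.\tag{10}$$

The dual of (9) is a Gaussian signal in which no node can predict its next vector $v_i^k$. Appendix C proves the following.

**Lemma 4.** Let $0<V<\mathcal V_K^{\mathcal T}(C,D)$ and $N=1$. There is a centered Gaussian signal such that:

1. $\mathbb E\bar C_K<C$ and $\mathbb E\bar D_K<D$.
2. Each $v_i^k$ is independent of the observations indexed by $\mathcal I_i^k$, and $\sigma_i^k:=\mathbb E\,s_i(-\theta^k,v_i^k)>0$.
3. For all actions of the form (3) and all $t_{ij}^k\in\mathcal T$,
$$\frac1{n^2}\sum_{k,i,j}L_i\big[\mathbb E\,q_i(x_j^k-\theta^k,t_{ij}^kv_i^k)+t_{ij}^k\sigma_i^k\big]\ge V.$$

### D. Regret Analysis

**Theorem 1.** Let $K\ge1$ and $C,D>0$.

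(a) If a positive design certifies $(a,b)$, then Algorithm 1 has $\mathrm{Reg}^K\le a\bar C_K+b\bar D_K$ for every $N$ and every loss sequence.

(b) Let $0<V<\mathcal V_K^{[0,1]}(C,D)$. For all large $N$ there is a distribution on loss sequences with $\bar C_K\le C$ and $\bar D_K\le D$ under which every algorithm has $\mathbb E\,\mathrm{Reg}^K\ge V$.

Consequently,
$$\sup_N\ \inf_{\text{algorithms}}\ \sup_{\bar C_K\le C,\ \bar D_K\le D}\mathbb E\,\mathrm{Reg}^K=\mathcal V_K^{[0,1]}(C,D).$$
The same statements hold for $\mathrm{Trk}^K$ with $\{0\}$-designs and $\mathcal V_K^{\{0\}}$.

*Proof.* By (4), (5) and Lemma 1, $\mathrm{Reg}^K\le\sum_kJ^k$ on the signal generated by the run. If $t\equiv0$, the first sums in (7) add up to $\mathrm{Trk}^K$, and the second sums are nonnegative. This proves (a). The displayed identity follows from (a), (b) and Lemma 3. We prove (b) in four steps.

*Step 1: the signal.* Fix $V<V_1<\mathcal V_K^{[0,1]}(C,D)$ and $\gamma\in(V/V_1,1)$. Stack $N$ independent copies of the signal of Lemma 4 at level $V_1$, and divide by $\sqrt N$. We use two facts as $N\to\infty$.

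- (F1) A fixed quadratic form, summed over blocks, converges in probability to its mean.
- (F2) Let $u$ be a fixed blockwise linear function of the signal. If $w$ is independent of $u$ and $\|w\|\le R$, then $\mathbb E\langle u,w\rangle^2=O(R^2/N)$.

The constant in (F2) does not depend on $w$, so all estimates below are uniform over algorithms.

Choose $R_0$ such that $R_0^2$ exceeds every $\mathbb E\|\theta^k\|^2$ and $\mathbb E\|\Gamma_iv_i^k\|^2$. Choose $R_1\ge R_0$ with $\mu(R_1-R_0)^2\ge2nV_1$, and put $R=R_0+R_1$. Let $\mathcal E$ be the event that $\bar C_K\le C$, $\bar D_K\le D$, and all $\|\theta^k\|,\|\Gamma_iv_i^k\|\le R_0$. By (F1), $\Pr(\mathcal E)\to1$.

*Step 2: the losses.* Fix $(i,k)$ and drop these indices from $\theta,\zeta,v,\sigma,\Gamma$. Define
$$h(x)=\min_{\|w\|\le R}\Big\{\big[s_i(w-\theta,v)-\gamma\sigma\big]_++\tfrac12\|x-w+\Gamma v\|_{\Gamma^{-1}}^2\Big\},\tag{11}$$
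$$f_i^k(x)=\langle\zeta,x\rangle+L_i\big(\tfrac12\|x-\theta\|^2-h(x)\big).$$
The ball neutralizes distant queries, as the soft projection does in [20].

The function $h$ is convex, being a partial minimum of a jointly convex function. The function $\frac12\|\cdot\|^2_{\Gamma^{-1}}-h$ is a supremum of affine functions. Hence Assumption 1 holds. As a shifted Moreau envelope, $h$ has gradient $v+\Gamma^{-1}(x-w)$, where $w$ is the minimizer in (11).

On $\mathcal E$, the choice $w=\theta+\Gamma v$ shows that $h(\theta)=0=\min h$. Therefore $\nabla f_i^k(\theta^k)=\zeta_i^k$, the point $\theta^k$ minimizes $f^k$, and
$$B_i^k(x)=L_i\big(\tfrac12\|x-\theta\|^2-h(x)\big).$$

*Step 3: a query reveals only $o_i^k$.* Let $P_i(y)$ be the projection of $y$ onto $\{\|w\|\le R\}$ in the norm $\|\cdot\|_{\Gamma^{-1}}$. Without the positive part, the objective in (11) at $x=y$ is $\frac12\|y-w\|_{\Gamma^{-1}}^2$ plus a term independent of $w$. So $P_i(y)$ is the minimizer in (11) whenever
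$$s_i(P_i(y)-\theta,v)\ge\gamma\sigma .\tag{12}$$
In that case,
$$\nabla f_i^k(y)=L_i\big(y-o_i^k-\Gamma^{-1}(y-P_i(y))\big).\tag{13}$$

Consider the ideal run in which every query is answered by the right side of (13). By (1), its points $x_j^k,y_j^k$ depend only on the seed and the observations indexed by $\mathcal I_j^k$. Thus $v_i^k$ is independent of $P_i(y_i^k)$. By (F1) and (F2), the left side of (12) at $y=y_i^k$ tends in probability to $\sigma>\gamma\sigma$. With probability tending to one, (12) holds at every query. The real and ideal runs then coincide, by induction on $k$.

*Step 4: the loss of the ideal run.* Work on $\mathcal E$. If some $\|x_j^k\|>R_1$, strong convexity gives $\mathrm{Reg}^K\ge V_1$. Otherwise fix $i,j,k$ and put $x=x_j^k$ and $A=\langle v,x-\theta\rangle-\gamma\sigma$. Since $\sigma>0$, we have $v\ne0$ almost surely. Let $t$ be the point of $[0,1]$ nearest to $A/\|v\|_\Gamma^2$.

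The point $w=x+(1-t)\Gamma v$ is feasible in (11), and its positive part equals $t(A-t\|v\|_\Gamma^2)$. Hence $h(x)\le tA-\frac{t^2}2\|v\|_\Gamma^2$, which means
$$B_i^k(x_j^k)\ge L_i\big[q_i(x_j^k-\theta^k,tv_i^k)+\gamma t\sigma_i^k\big].\tag{14}$$

These weights are random, so we need a bound that is uniform in them. Fix $(j,k)$. For $\mathbf t\in[0,1]^n$ put
$$G(x,\mathbf t)=\sum_iL_iq_i(x-\theta^k,t_iv_i^k),\qquad \psi_{\mathbf t}=\theta^k+\frac1{nL}\sum_iL_it_iv_i^k .$$
Then $G(x,\mathbf t)-\frac{nL}2\|x-\psi_{\mathbf t}\|^2$ does not depend on $x$. Let $\hat\psi_{\mathbf t}$ be the conditional mean of $\psi_{\mathbf t}$ given the observations indexed by $\mathcal I_j^k$. It has the form (3), with coefficients that are affine in $\mathbf t$ and independent of $N$. Expanding the square gives
$$G(x,\mathbf t)\ge G(\hat\psi_{\mathbf t},\mathbf t)-nL\langle x-\hat\psi_{\mathbf t},\psi_{\mathbf t}-\hat\psi_{\mathbf t}\rangle .$$

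Take $x=x_j^k\mathbf 1\{\|x_j^k\|\le R_1\}$. Under the unconditioned Gaussian law, $x$ is independent of $\psi_{\mathbf t}-\hat\psi_{\mathbf t}$. The right side is a quadratic polynomial in $\mathbf t$. By (F1) and (F2), its coefficients converge in probability to those of $\mathbb E\,G(\hat\psi_{\mathbf t},\mathbf t)$. The convergence is therefore uniform on $[0,1]^n$.

Combining this with (5), (14) and item 3 of Lemma 4 gives $\Pr(\mathrm{Reg}^K\ge\gamma V_1-\varepsilon)\to1$ for every $\varepsilon>0$. Regret is nonnegative and $\gamma V_1>V$. The law of the losses conditioned on $\mathcal E$ thus proves (b).

For $\mathrm{Trk}^K$, use Lemma 4 with $\mathcal T=\{0\}$, omit (14), and take $\mathbf t=0$. ∎

We now return to the protocol of [1].

**Theorem 2.**

(a) If a positive $\{0\}$-design certifies $(a,b)$, Algorithm 2 has $\mathrm{Trk}^K\le a\bar C_K+b\bar D_K$.

(b) If a $\{1\}$-design certifies $(a,b)$, Algorithm 2 has $\mathrm{Reg}^K\le9\chi(a\bar C_K+b\bar D_K)$.

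(c) $\mathcal V_K^{\{1\}}\le19\chi\,\mathcal V_K^{[0,1]}$.

Hence, among single-point algorithms, the minimax tracking error is exactly $\mathcal V_K^{\{0\}}$. The minimax regret lies between $\mathcal V_K^{[0,1]}$ and $171\chi^2\mathcal V_K^{[0,1]}$.

*Proof.* Fix a round and omit $k$. Put $u_i=x_i-\theta$, $e_i=z_i-\theta=u_i+\delta_i$ and $\xi_i=\beta_i\delta_i$. Let $v_i$ be the vector of Lemma 1 at $z_i$. The transmitted vectors are the observations (6) of the signal with $v_i'=v_i+\xi_i$, and we apply (8) to that signal. Since $y_i-z_i=(2\Gamma_i-tI)\xi_i$, expansion gives
$$s_i(y_i-\theta,v_i')=s_i(e_i,v_i)+\langle\xi_i,e_i-tv_i\rangle+\|\xi_i\|_{\Gamma_i-tI}^2 ,\tag{15}$$
where $s_i(e_i,v_i)\ge0$.

(a) Here $L_i\lambda_i\beta_i=L$. By (15),
$$J\ge\frac Ln\sum_i\Big(\tfrac12\|e_i-\delta_i\|^2+\langle\delta_i,e_i\rangle\Big)\ge\frac L{2n}\sum_i\|e_i\|^2 .$$

(b) Here $\lambda_i\ge1$, $\beta_i\le\frac14$ and $L_i\lambda_i\beta_i=L_{\min}/4$. Define
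$$Q(u,v)=\frac1{n^2}\sum_{i,j}q_i(u_j,v_i),\quad \bar s=\frac1n\sum_is_i(e_i,v_i),\quad Z=\frac1n\sum_i\Big(\tfrac18\|\delta_i\|^2+\|\xi_i\|^2_{\Gamma_i-I}\Big),$$
and put $Q'=Q(u,v')$. Splitting $u$ and $v'$ into node averages and deviations gives
$$\frac1n\sum_i\|u_i-v_i'\|^2\le\frac2{n^2}\sum_{i,j}\|u_j-v_i'\|^2\le4Q'.$$
Also $e_i-v_i=u_i-v_i'+(1+\beta_i)\delta_i$, so $\langle\delta_i,e_i-v_i\rangle\ge\frac12\|\delta_i\|^2-\frac12\|u_i-v_i'\|^2$. With (15), these estimates yield
$$J\ge L_{\min}(Q'/2+Z+\bar s).$$

The form $Q$ is positive semidefinite, $(e,v)=(u,v')+(\delta,-\xi)$, and $Q(\delta,-\xi)\le\frac{25}4Z\le7Z$. Therefore
$$Q(e,v)\le(\sqrt{Q'}+\sqrt{7Z})^2\le9(Q'/2+Z).$$
By Lemma 1 with $t=1$, the regret of the round is at most $L_{\max}(Q(e,v)+\bar s)\le9\chi J$.

(c) Take the signal of Lemma 4 for $\mathcal T=\{1\}$ at a level $V<\mathcal V_K^{\{1\}}(C,D)$. Take any $[0,1]$-design certifying $(a,b)$. In a fixed round, write $|w|^2=\mathbb E\|w\|^2$ and
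$$u_j=x_j-\theta,\qquad \phi_{ij}(t)=\mathbb E\,q_i(u_j,tv_i)+t\sigma_i,\qquad r_{ij}=|u_j-t_{ij}v_i| .$$
Then $r_{ij}^2\le2\phi_{ij}(t_{ij})$. Independence gives $\sigma_i=\mathbb E\,s_i(u_i,v_i)$. Hence $|v_i|\le|u_i|$, and
$$\phi_{ij}(1)-\phi_{ij}(t)=(1-t)\mathbb E\langle v_i,u_i-u_j\rangle-\tfrac{(1-t)^2}2\mathbb E\|v_i\|_{\Gamma_i}^2\le\tfrac12|u_i-u_j|^2 .$$
The chain
$$|v_i|\le|u_i|\le|v_j|+r_{ji}\le|u_j|+r_{ji}\le t_{ij}|v_i|+r_{ij}+r_{ji}$$
shows that $|u_j-v_i|\le2r_{ij}+r_{ji}$. The average of the $u_j$ minimizes the sum of squared distances to them, so
$$\tfrac12\sum_{i,j}|u_i-u_j|^2\le\sum_{i,j}|u_j-v_i|^2\le9\sum_{i,j}r_{ij}^2 .$$
Thus $\sum_{i,j}\phi_{ij}(1)\le19\sum_{i,j}\phi_{ij}(t_{ij})$. Insert the weights $L_i$, sum over rounds, and use (4) and (8):
$$V\le19\chi\,\mathbb E\sum_kJ^k\le19\chi(aC+bD).\qquad∎$$

### E. Optimized Time-Invariant FGT

The program (9) grows with the horizon. It is enough to solve it once, at a horizon $T$ chosen by the designer, and to average time shifts of the solution.

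**Theorem 3.** Let $(a,b)\in\mathcal S_T^{\mathcal T}$, and put
$$a'=a+\frac{4\kappa^2\Delta^2}T(a+nLL_{\max}b),\qquad b'=\Big(1+\frac{2\Delta^2}T\Big)b .$$
There is a positive, time-invariant $\mathcal T$-design that uses only the last $T+\Delta-1$ rounds and certifies $(a',b')$ at every horizon $K$.

*Proof.* Let $\Pi$ certify $(a,b)$. For each integer $c$, start a copy of $\Pi$ in round $c$, with reference round $r=c-\Delta$. In round $k=c+l-1$, where $1\le l\le T$, this copy outputs
$$x_j^{k,c}=\bar o^r+\sum_{(i,m)\in\mathcal I_j^l}X_{ji}^{lm}(o_i^{c+m-1}-o_i^r),\qquad p_j^{k,c}=\lambda_j^l\bar o^r+\sum_{(i,m)\in\mathcal I_j^l}Y_{ji}^{lm}(o_i^{c+m-1}-o_i^r).$$
All these observations have reached node $j$.

Let $\eta=\frac{4\kappa}T(a/L+nL_{\max}b)$. It is positive, because a constant $\theta$ with $\zeta=v=0$ in (8) gives $a\ge L/2$. The new design averages $x,p,t,\lambda$ over the $T$ active copies. It then adds $\eta\bar o^{k-\Delta}$ to each $p_j^k$ and $\eta$ to each $\lambda_j^k$. The result is positive and time-invariant, has the stated memory, and satisfies (4).

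Take a signal of horizon $K$. For $k>K$, freeze $\theta,\zeta$ and set $v=0$. Let $J^{k,c}$ be (7) evaluated with the outputs and weights of copy $c$. It is nonnegative for $k\notin[1,K]$, because $v^k=0$ there. By convexity, the new design satisfies
$$\sum_{k=1}^KJ^k\le\frac1T\sum_c\sum_{k=c}^{c+T-1}J^{k,c}+\eta S .\tag{16}$$

The inner sum is the left side of (8) for $\Pi$ and the translated signal
$$\big(\theta^k-\bar o^r,\ \ \zeta_i^k-L_i(\bar o^r-o_i^r),\ \ v_i^k\big)_{c\le k<c+T},$$
whose observations are $o_i^k-o_i^r$. Its increments are those of the original signal. Its initial values are $\theta^c-\theta^r-\bar v^r$ and $\zeta_i^c-\zeta_i^r+L_i(v_i^r-\bar v^r)$.

By Cauchy–Schwarz, $\sum_c\|\theta^c-\theta^{c-\Delta}\|^2\le\Delta^2\bar C_K$, and likewise for $\zeta$. Moreover, $\sum_r\|\bar v^r\|^2\le U/L$ and $\sum_{r,i}L_i^2\|v_i^r-\bar v^r\|^2\le nL_{\max}U$. The first term on the right of (16) is therefore at most
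$$\Big(1+\frac{2\Delta^2}T\Big)(a\bar C_K+b\bar D_K)+\frac\eta{2\kappa}U .$$
By Lemma 2, adding $\eta S$ cancels the term in $U$ at a cost of $\frac{2\kappa^2\Delta^2}T(a+nLL_{\max}b)\bar C_K$. ∎

Let $\mathcal S^{\mathcal T}=\bigcap_T\mathcal S_T^{\mathcal T}$. By Theorem 3, one SDP at horizon $T$ determines $\min_{\mathcal S^{\mathcal T}}(aC+bD)$ up to an explicit $O(1/T)$ error.

**Corollary 1.** Let $a,b\ge0$.

(a) If $(a,b)\in\mathcal S^{[0,1]}$ and $\varepsilon>0$, some time-invariant FGT algorithm with finite memory has
$$\mathrm{Reg}^K\le(1+\varepsilon)(a\bar C_K+b\bar D_K)$$
for all $K$, $N$ and loss sequences. A single-point one achieves this with an extra factor $171\chi^2$.

(b) If $(a,b)\notin\mathcal S^{[0,1]}$, there are $T$ and $c>0$ with the following property. For all large $N$, every algorithm and every multiple $K$ of $T$, some loss sequence whose $\theta$- and $\zeta$-increments have norm at most one gives
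$$\mathbb E\,\mathrm{Reg}^K\ge a\bar C_K+b\bar D_K+cK .$$

Both parts hold for $\mathrm{Trk}^K$ and $\mathcal S^{\{0\}}$, with no extra factor for single-point algorithms.

*Proof.* Part (a) combines Theorem 3 for large $T$ with Theorems 1 and 2. Here (10) and Theorem 2(c) give $19\chi\,\mathcal S_T^{[0,1]}\subseteq\mathcal S_T^{\{1\}}$.

For (b), by (10) and homogeneity there are $T$, $C,D\in(0,1]$ and $V$ with $aC+bD<V<\mathcal V_T^{[0,1]}(C,D)$. Concatenate $K/T$ independent draws from Theorem 1(b). In each block, replace $f_i^k(x)$ by $f_i^k(x-\theta)+\langle\zeta_i,x\rangle$, where $(\theta,\zeta)$ is the final value of the preceding block.

Conditionally on earlier blocks, any algorithm induces a valid algorithm for the current one. So $\mathbb E\,\mathrm{Reg}^K\ge VK/T$, while $\bar C_K\le CK/T$ and $\bar D_K\le DK/T$. Any $0<c<(V-aC-bD)/T$ works. The proof for $\mathrm{Trk}^K$ is the same. ∎

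The squared-variation bound of [1] is proved by bounding $\mathrm{Trk}^K$, and its certificate extends to every $N$ by a Kronecker product. Every coefficient pair obtainable in that way therefore lies in $\mathcal S^{\{0\}}$, whatever the GGT matrices. Algorithm 2 matches each such pair up to a factor $1+\varepsilon$.

## V. Closed-Form Analysis

For identical nodes, the gain can be computed by hand. The proof is in Appendix D.

**Proposition 1.** Let $d_0=1$, $L_i=L$, $M_i=\mu$ and $\kappa>6$. The constants in $O(\cdot)$ below are absolute.

(a) On every graph, each $(a,b)\in\mathcal S^{\{0\}}$ has $a\ge(\frac8{81}\kappa^2-O(\kappa))L$.

(b) Suppose that $\max_i\tau_{ij}=\Delta$ for every $j$, as on any vertex-transitive graph. Then
$$\min\{a:(a,0)\in\mathcal S^{[0,1]}\}=\Big(\frac8{27}\kappa+O(1)\Big)L\Delta^2 ,$$
and a single-point algorithm attains this expression.

By (a), no tuning of GGT can bring the coefficient of $C_{K,2}$ in the analysis of [1] below order $L\kappa^2$, however large a coefficient is allowed on $D_{K,2}$. By Lemma 3, $(L\kappa\Delta^2/2,0)$ is achievable on every graph, and the design used there is single-point. On a fixed graph, the ratio grows at least linearly in $\kappa$.

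## VI. Conclusion

The best dimension-free regret bound in terms of $C_{K,2}$ and $D_{K,2}$ is given by a convex program. Its primal solution is a linear algorithm, and its dual solution generates losses that are hard for all algorithms. Three questions remain open: the exact regret constant of single-point algorithms on general graphs, the minimax regret in a fixed small dimension, and the cost of sending only a constant number of vectors per link.

## Appendix A: Proof of Lemma 1

Let
$$h(e)=\tfrac12\|e\|^2-\big(f(\theta+e)-f(\theta)-\langle\nabla f(\theta),e\rangle\big)/L_i$$
and $\Gamma=\Gamma_i$. Both $h$ and $\frac12\|\cdot\|^2_{\Gamma^{-1}}-h$ are convex. After a linear change of variables, two standard properties of smooth convex functions apply. The conjugate $h^*$ is such that $h^*-\frac12\|\cdot\|_\Gamma^2$ is convex, and
$$h(u)\ge h(e)+\langle\nabla h(e),u-e\rangle+\tfrac12\|\nabla h(u)-\nabla h(e)\|_\Gamma^2\quad\text{for all }u,e.$$

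Put $e=y-\theta$. Then $h(0)=0$, $\nabla h(0)=0$ and $\nabla h(e)=v$. Applying the inequality to $0$ and $e$ in both orders gives
$$\tfrac12\|v\|_\Gamma^2\le h(e)\le\langle v,e\rangle-\tfrac12\|v\|_\Gamma^2 .$$
Hence $s:=s_i(e,v)\ge0$ and $h^*(v)=\langle v,e\rangle-h(e)\le s+\frac12\|v\|_\Gamma^2$. Since $h^*(0)=0$, convexity gives $h^*(tv)\le ts+\frac{t^2}2\|v\|_\Gamma^2$. The claim follows from $h(x-\theta)\ge t\langle v,x-\theta\rangle-h^*(tv)$. ∎

## Appendix B: Proofs of Lemmas 2 and 3

*Lemma 2.* We have $\frac1n\sum_iL_i\Gamma_i^{-1}\preceq(L-\mu)I$. By Cauchy–Schwarz,
$$L\|\bar v^k\|^2=\frac1n\sum_iL_i\langle v_i^k,\bar v^k\rangle\le\Big(\frac1n\sum_iL_i\|v_i^k\|_{\Gamma_i}^2\Big)^{1/2}\sqrt{L-\mu}\,\|\bar v^k\| ,$$
which gives the first inequality. Since $e^k=\bar v^{k-\Delta}+\theta^{k-\Delta}-\theta^k$,
$$\|e^k\|^2\le(1-1/\kappa)^{-1}\|\bar v^{k-\Delta}\|^2+\kappa\|\theta^k-\theta^{k-\Delta}\|^2 .$$
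Summing gives the second. The third follows from the first two and
$$S=L\sum_k\langle\bar v^k,e^k\rangle-U\le\frac L2\sum_k\big(\|\bar v^k\|^2+\|e^k\|^2\big)-U.\qquad∎$$

*Lemma 3.* Take $x_j^k=y_j^k=\bar o^{k-\Delta}$ and apply Lemma 2. With $t=\lambda=1$,
$$\sum_kJ^k=\frac L2\sum_k\|e^k\|^2-\frac U2\le\frac{L\kappa\Delta^2}2\bar C_K .$$
With $t=0$ and $\lambda=\kappa$,
$$\sum_kJ^k=\frac L2\sum_k\|e^k\|^2+\kappa S\le L\kappa^2\Delta^2\bar C_K .$$
Convexity of $\mathcal S_K^{\mathcal T}$ follows from that of $J^k$. Mixing any design with one of these two proves density.

For closedness, it suffices to show that bounded $(a,b)$ forces a bounded design. Setting $v=0$ in (8) bounds $X$, because $o$ remains arbitrary.

Next let $\omega_0$ be the random signal with $\zeta=0$, independent standard Gaussian $\theta^k$, and $v_i^k=-\frac12\Gamma_i^{-1}\theta^k$. Each $v_i^k$ is independent of earlier observations, and $\mathbb E\,s_i(-\theta^k,v_i^k)=\frac14\operatorname{tr}\Gamma_i^{-1}>0$. Taking expectations in (8) bounds $\lambda$.

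Now (8) gives $\sum_{k,i}L_i\langle v_i^k,p_i^k\rangle\le\text{const}\cdot\|\omega\|^2$. Since $(o,v)$ are free coordinates, $Y$ is bounded. ∎

## Appendix C: Proof of Lemma 4

Fix $V<V'<\mathcal V_K^{\mathcal T}(C,D)$. Consider the quadratic forms in $\omega$ that dominate $\sum_kJ^k(\Pi;\cdot)-a\bar C_K-b\bar D_K$ for some $\mathcal T$-design and some $a,b\ge0$ with $aC+bD\le V'$. They form a nonempty convex set that does not contain zero. Some nonzero linear functional is therefore nonnegative on this set.

The set is closed under adding positive semidefinite forms. So the functional is the expectation under a nonzero centered Gaussian signal $\omega$. Optimizing over $(a,b)$ gives
$$\mathbb E\sum_kJ^k(\Pi;\omega)\ge V'\max\{\mathbb E\bar C_K/C,\ \mathbb E\bar D_K/D\}\quad\text{for all }\Pi .$$

The left side is affine in the unconstrained variable $Y$. Hence $v_i^k$ is uncorrelated with, and thus independent of, the observations indexed by $\mathcal I_i^k$. Letting $\lambda_i^k\to\infty$ gives $\sigma_i^k\ge0$.

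If the maximum were zero, then $\theta=\zeta=0$, and $\sigma_i^k\ge0$ would force $v=0$. This contradicts $\omega\ne0$. Rescale so that the maximum is one. The choice $\lambda_i^k=\frac1n\sum_jt_{ij}^k$ gives item 3 with $V'$ in place of $V$.

Finally, replace $\omega$ by $\sqrt{V/V'}\,\omega+\varepsilon\omega_0$, where $\omega_0$ is an independent copy of the signal in Appendix B. Expectations of quadratic forms add. So the required covariances still vanish, every $\sigma_i^k$ becomes positive, and item 3 holds at level $V$. Item 1 holds for small $\varepsilon>0$. ∎

## Appendix D: Proof of Proposition 1

Scale so that $L=1$. Put $\nu=1/(\kappa-1)$, so that $\Gamma_i=1+\nu$. We drop the node index from $q_i$ and $s_i$.

*A test signal.* Let $\alpha^2=9\nu/(2-\nu)=9/(2\kappa-3)<1$ and $c=\sqrt{1-\alpha^2}$. Take orthonormal vectors $w_1,\dots,w_P,u_{P+1}$, and define $u_m=\alpha w_m+cu_{m+1}$ backwards. Use $P$ blocks of $\ell$ rounds. In round $r$ of block $m$, set $\rho=c+(1-c)r/\ell$ and
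$$\theta=-\alpha\sum_{l\le m}w_l-\rho u_{m+1},\qquad \zeta_i=0,\qquad v_i=v=\frac\alpha3w_m+\rho u_{m+1}.$$
Consecutive values of $\theta$ are at distance $(1-c)/\ell$. Thus $\bar C_K\le2+K(1-c)^2/\ell^2$ and $\bar D_K=0$. Also $\sigma:=s(-\theta,v)=\nu(1-\rho^2)\ge0$. The observations of block $m$ lie in $\operatorname{span}(w_1,\dots,w_m)$.

Suppose a design uses only observations that are at least $\ell$ rounds old. In block $m$, its $x_j$ and $p_j$ lie in $\operatorname{span}(w_1,\dots,w_{m-1})$, which is orthogonal to $v$. We have $\|x_j-\theta\|^2\ge\alpha^2+\rho^2\ge1$ and $\|v\|_\Gamma^2=\alpha^2/3+\rho^2-\sigma$. Therefore
$$q(x_j-\theta,tv)+t\sigma=\tfrac12\|x_j-\theta\|^2-(t-\tfrac{t^2}2)\|v\|_\Gamma^2\ge\alpha^2/3 .$$
So $J^k\ge\alpha^2/3$, and $J^k\ge\frac12$ if $t\equiv0$.

*Part (a).* Every design qualifies with $\ell=1$. Letting $P\to\infty$ in (8) gives
$$a\ge\frac1{2(1-c)^2}=\frac{(1+c)^2}{2\alpha^4}=\frac8{81}\kappa^2-O(\kappa).$$

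*Part (b), lower bound.* Let a design certify $(a,0)$. Setting $\theta=v=0$ in (8) shows that $X$ annihilates every observation array whose sum over nodes is zero in each round.

Now set $\theta=0$, fix $v$, and multiply $\zeta$ by a real scalar. The left side of (8) is affine in this scalar and bounded above. Since $v$ is arbitrary, $Y$ annihilates the same arrays.

Hence the coefficients $X_{ji}^{km}$ and $Y_{ji}^{km}$, taken as zero outside $\mathcal I_j^k$, do not depend on $i$. They vanish for $m>k-\Delta$, because some $i$ has $\tau_{ij}=\Delta$. The test signal with $\ell=\Delta$ and $P\to\infty$ gives
$$a\ge\frac{\alpha^2\Delta^2}{3(1-c)^2}=\frac{(1+c)^2\Delta^2}{3\alpha^2}=\Big(\frac8{27}\kappa-O(1)\Big)\Delta^2 .$$

*Part (b), upper bound.* Let all nodes play and query $x^k=x^{k-\Delta}-\frac32\nabla f^{k-\Delta}(x^{k-\Delta})$, with $x^k=0$ for $k\le\Delta$. In round $k$ put $e=x^k-\theta^k$, $g=\nabla f^k(x^k)$, $v=e-g$ and $e_+=e-\frac32g$.

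Apply Lemma 1 to $f^k$. It gives $s=\langle v,g\rangle-\nu\|v\|^2\ge0$ and bounds the regret of the round by $F=\frac12\|g\|^2+\frac\nu2\|v\|^2+s$. Expansion gives
$$F+s=\tfrac23\big(\|e\|^2-\|e_+\|^2\big)-\tfrac{3\nu}2\|v\|^2,\qquad \|v\|^2=\tfrac13\|e\|^2+\tfrac23\|e_+\|^2-\tfrac12\|g\|^2 .$$
Since $\frac12\|g\|^2\le F$,
$$(1-\tfrac{3\nu}2)F\le A\|e\|^2-B\|e_+\|^2,\qquad A=\tfrac23-\tfrac\nu2,\quad B=\tfrac23+\nu .$$
With $e_+^k=0$ for $k\le0$, Young's inequality gives
$$A\|e^k\|^2\le B\|e_+^{k-\Delta}\|^2+\frac{AB}{B-A}\|\theta^k-\theta^{k-\Delta}\|^2 .$$
Summing over $k$,
$$\mathrm{Reg}^K\le\frac{AB\,\Delta^2\bar C_K}{\frac{3\nu}2(1-\frac{3\nu}2)}=\Big(\frac8{27}\kappa+O(1)\Big)\Delta^2\bar C_K .$$
By Corollary 1(b), this coefficient, paired with $b=0$, lies in $\mathcal S^{[0,1]}$. ∎
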